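\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\jh}{\hat{\jmath}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Bayes Cross Validation and WAIC Can Add Up\\ the Generalization Errors of All Candidate Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayes leave-one-out cross-validation and the widely applicable information criterion (WAIC) are asymptotically unbiased even in singular models. Watanabe proved that, nevertheless, they fluctuate in the direction opposite to the generalization error. We determine how much this can cost in model selection. Suppose that $k$ candidates contain the true distribution and have average generalization errors $\lambda_1/n,\dots,\lambda_k/n$. First, we prove that the worst-case error of the selected model is exactly $(\lambda_1+\dots+\lambda_k)/n$ to leading order, already for regression models with two parameters. Hence no oracle inequality holds in terms of the best error, the number of candidates and their dimensions. Second, we determine the worst case up to absolute constants when the singular fluctuations are also bounded. If the two birational invariants are no larger than those of a fixed regular model, the error can grow as $\sqrt k$ and no faster, whereas for regular candidates it grows at most as $\log k$. Third, we show that leave-one-out stacking has the same worst case as selection.
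\end{abstract}

\section{Introduction}

A statistical model is called regular when its parameter is identifiable and its Fisher information is nondegenerate, and singular otherwise. Neural networks, mixtures, and most other models with hidden structure are singular. When such a model contains the true distribution, its Bayes generalization error $B_g(n)$ from $n$ samples has average $\lambda/n+o(1/n)$, where $\lambda$ is the real log canonical threshold \cite{Book,States}.

Watanabe \cite{CV} proved that Bayes cross-validation and WAIC are asymptotically equivalent, and that the cross-validation error $C_v(n)$ satisfies
\begin{equation}\label{eq:law}
B_g(n)+C_v(n)=\frac{2\lambda}{n}+o_p\Bigl(\frac1n\Bigr).
\end{equation}
He concluded that minimizing these criteria is supported by their unbiasedness but, because of eq.~(\ref{eq:law}), need not minimize the generalization error. Later work proposed an estimator with smaller variance \cite{Unknown} and observed overfitting by selection in experiments \cite{PV}. To our knowledge, the possible size of the generalization error of the selected model has not been determined.

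In classical problems, unbiased criteria also obey oracle inequalities: the selected estimator is nearly as good as the best candidate. This is known for nested regular models and for linear smoothers \cite{Shibata,Li,Kneip}. Validation on a fixed fraction of the sample has a cost logarithmic in the number $k$ of candidates \cite{VDL}, but those bounds do not cover leave-one-out. Bellec and Zhang \cite{BZ} obtained oracle inequalities for tuning Lipschitz estimators by Stein's unbiased risk estimate. There are also negative examples, made of specially designed estimators \cite{BZ,LM}. It is natural to hope that Bayes predictive distributions of fixed analytic models behave better than such examples, so that the theorems of \cite{CV} could be strengthened to an oracle inequality.

In this paper we find how far such a strengthening is possible. First, the trivial bound, in which the errors of all candidates are added, is optimal including its constant (Theorem \ref{thm:sum}). For example, in fitting one sinusoid, every uniform prior on a frequency range $[0,T]$ gives the error $1/(2n)$, whereas choosing among $k$ such priors by WAIC can give almost $k/(2n)$. Second, an oracle inequality does hold in terms of the other birational invariant, the singular fluctuation, and we find its optimal form up to absolute constants (Theorem \ref{thm:nu}). Third, stacking \cite{Yao} does not remove the problem (Theorem \ref{thm:stack}).

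Section 2 collects the known results that we use. Section 3 defines the selection problem. Section 4 states and proves the theorems. Section 5 discusses them, and Section 6 concludes. Table \ref{tab} lists the main symbols.

\begin{table}[tb]
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
Symbol & Meaning & Definition\\
\hline
$B_g(n)$, $C_v(n)$ & generalization and cross-validation errors & eq.~(\ref{eq:errors})\\
$\lambda$, $\nu$ & real log canonical threshold, singular fluctuation & Section 2.2\\
$Z$ & renormalized marginal likelihood & eq.~(\ref{eq:Z})\\
$B$, $V$ & limiting error and functional variance & eq.~(\ref{eq:BV})\\
$R^-$, $R^+$ & scaled average error after selection & eq.~(\ref{eq:R})\\
$t^*$ & price of selection & eq.~(\ref{eq:tstar})\\
\hline
\end{tabular}
\end{center}
\caption{Main symbols}\label{tab}
\end{table}

\section{Bayes Learning Theory}

Nothing in this section is new.

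\subsection{Framework}

Let $X,X_1,\dots,X_n$ be independent with density $q(x)$. A {\it candidate} is a model $p(x|w)$, $w\in W\subset\RR^d$, together with a prior $\varphi(w)$. We write $\EE_w$ for the ordinary posterior average (inverse temperature one), $p^*(x)=\EE_w[p(x|w)]$ for the predictive density, and $p^{(i)}$ for the predictive density computed without $X_i$. Put
\begin{equation}\label{eq:errors}
B_g(n)=\EE_X\Bigl[\log\frac{q(X)}{p^*(X)}\Bigr]\ge0,\qquad
C_v(n)=\frac1n\sum_{i=1}^n\log\frac{q(X_i)}{p^{(i)}(X_i)}.
\end{equation}
With $L_n=-\frac1n\sum_i\log q(X_i)$, the cross-validation loss is $C_v(n)+L_n$. The functional variance $V(n)$ is the sum over $i$ of the posterior variances of $\log p(X_i|w)$, and
\[
\mathrm{WAIC}(n)=-\frac1n\sum_{i=1}^n\log p^*(X_i)+\frac{V(n)}n .
\]
We also put $f(x,w)=\log(q(x)/p(x|w))$ and $K(w)=\EE_X[f(X,w)]$. The standard normal density and upper tail are denoted by $\gamma$ and $\bar\Phi$, and $\EE[Y;E]$ means $\EE[Y1_E]$.

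\subsection{Singular Learning Theory}

\noindent{\bf Assumptions.} Every candidate satisfies the following conditions.\\
(1) $W$ is compact, is the closure of its interior, and is defined by finitely many analytic inequalities. The prior is the product of a nonnegative analytic function and a positive smooth function.\\
(2) $w\mapsto f(\cdot,w)$ extends to an $L^8(q)$-valued holomorphic function on a complex neighborhood of $W$, and the supremum $f^*(x)$ of $|f(x,w)|$ over this neighborhood is in $L^8(q)$.\\
(3) $K$ has a zero in $W$ and vanishes on no open set. For some $\epsilon>0$, the function $f^*(x)^2\sup_{K(w)\le\epsilon}p(x|w)$ is integrable.

\medskip
These are the conditions of \cite{States} for a realizable true distribution, and they imply those of \cite{CV}. The {\it real log canonical threshold} $\lambda$ is the positive rational number such that $-\lambda$ is the largest pole of $\int K(w)^z\varphi(w)dw$. The {\it singular fluctuation} is $\nu=\lim_n\EE[V(n)]/2$.

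\medskip\noindent{\bf Definition.} Let $\mathcal H$ be the space of functions in $L^2(q)$ with mean zero. Let $\xi$ be the centered Gaussian process on $\mathcal H$ whose covariance is the inner product. Let $U\subset\mathcal H$ be a compact set of unit vectors on which $\xi$ is continuous, and let $\mu\ne0$ be a finite measure on $U$. Define
\begin{equation}\label{eq:Z}
Z=\int_U\int_0^\infty r^{2\lambda-1}e^{r\xi(u)-r^2/2}\,dr\,\mu(du).
\end{equation}
Let $\av{\cdot}$ be the average over $(r,u)$ with respect to this integrand divided by $Z$, and put
\begin{equation}\label{eq:BV}
B=\tfrac12\|\av{ru}\|^2,\qquad V=\av{r^2}-\|\av{ru}\|^2\ge0.
\end{equation}

\begin{Lemma}[Watanabe]\label{lem:known}
Every candidate has a pair $(U,\mu)$ for which the following hold.\\
(1) $nB_g(n)$ is asymptotically uniformly integrable and converges in law to $B$, jointly for any finite set of candidates. Moreover, $\EE[B]=\lambda$ and $\EE[V]=2\nu$.\\
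(2) Both $nC_v(n)$ and $n(\mathrm{WAIC}(n)-L_n)$ equal $2\lambda-nB_g(n)+o_p(1)$.
\end{Lemma}
\noindent(Proof) Part (1) is contained in Theorem 1 of \cite{States}, its proof, and Corollary 3 there; see also \cite[Chapter 6]{Book} and \cite[Section 5]{Review}. The variable $t$ and the function $a$ of these references correspond to $r=\sqrt{2t}$ and $u=-a/\sqrt2$. That proof writes $nB_g(n)$ as a continuous functional of an empirical process plus $o_p(1)$. Finitely many such processes converge jointly, by tightness and the multivariate central limit theorem. Part (2) is Theorem 2 and Corollary 1 of \cite{CV}. (Q.E.D.)

\section{Selection by Bayes Cross-validation}

Consider $k$ candidates for the same $q$, distinguished by a subscript $j$, and put $\lmin=\min_j\lambda_j$. Let $\jh$ be an index that minimizes the cross-validation loss, or one that minimizes WAIC. All results hold for both criteria and any measurable way of breaking ties. We study
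\begin{equation}\label{eq:R}
R^-=\liminf_{n\to\infty}n\EE[B_{g,\jh}(n)],\qquad
R^+=\limsup_{n\to\infty}n\EE[B_{g,\jh}(n)].
\end{equation}
An oracle that always uses the best candidate attains $\lmin$.

\begin{Lemma}\label{lem:sel}
Put $D=\max_j(B_j-2\lambda_j)_+$. Then the following hold.\\
(1) $\lmin\le R^-\le R^+\le\lambda_1+\dots+\lambda_k$.\\
(2) $R^-\ge\EE[D]$, and $\liminf_n\PP(nB_{g,\jh}(n)>t)\ge\PP(D>t)$ for all $t$.\\
(3) $R^+\le9\lmin+\EE[\max_jB_j1\{B_j\ge3\lambda_j/2\}]$.
\end{Lemma}
\noindent(Proof) Write $b_j=nB_{g,j}(n)\ge0$. Since $L_n$ is common to all candidates, Lemma \ref{lem:known} (2) gives
\begin{equation}\label{eq:sel}
b_{\jh}\ge b_j+2\lambda_{\jh}-2\lambda_j-o_p(1)\qquad(j=1,\dots,k).
\end{equation}
Thus, up to $o_p(1)$, $b_{\jh}$ is at least $\max_j(b_j-2\lambda_j)_+$, and it is at least $b_j$ whenever $\lambda_j=\lmin$. The lower bounds in (1) and (2) follow from Fatou's lemma and the portmanteau theorem. The upper bound in (1) follows from $b_{\jh}\le\sum_jb_j$.

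By eq.~(\ref{eq:sel}), $b_{\jh}\ge2\lambda_{\jh}-3\lmin$ with probability tending to one. On this event, $b_{\jh}\ge9\lmin$ implies $b_{\jh}\ge3\lambda_{\jh}/2$. Hence $b_{\jh}\le9\lmin+\max_jb_j1\{b_j\ge3\lambda_j/2\}$ there. The right side is upper semicontinuous in $(b_j)$, so uniform integrability gives (3). (Q.E.D.)

\section{Main Results}

We first derive two identities for the limiting error $B$. The first leads to Theorems \ref{thm:sum} and \ref{thm:stack}, and the second to Theorem \ref{thm:nu}.

\subsection{Two Identities for the Generalization Error}

\begin{Lemma}\label{lem:id}
(1) Let $\mathcal E$ be a standard exponential variable independent of $\xi$. For every interval $I$,
\begin{equation}\label{eq:bias}
\EE[B;\,\log Z\in I]=\lambda\,\PP(\log Z+\mathcal E\in I)\le\lambda|I|.
\end{equation}
(2) The variance of $B$ is
\begin{equation}\label{eq:var}
\EE[(B-\lambda)^2]=\lambda\nu+\frac{\lambda+\nu}2-\frac12\EE[VB]\le\lambda\nu+\frac{\lambda+\nu}2 .
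\end{equation}
\end{Lemma}
\noindent(Proof) We prove both for every pair $(U,\mu)$, with $\nu=\EE[V]/2$. Integration by parts in $r$ gives, for $p\ge0$,
\begin{equation}\label{eq:radial}
\av{r^{p+2}}=\av{r^{p+1}\xi(u)}+(2\lambda+p)\av{r^p}.
\end{equation}
Put $\xi^*=\sup_U|\xi|$, which has all moments by Fernique's theorem. By eq.~(\ref{eq:radial}) and H\"older's inequality,
\begin{equation}\label{eq:dom}
\av{r^{p+2}}\le\bigl(\xi^*+\sqrt{2\lambda+p}\bigr)^{p+2}.
\end{equation}

First suppose that $\mu$ has finite support. Then $\psi=\log Z$ is a smooth function of a finite-dimensional standard normal vector $z$, with $\xi(u)=z\cdot u$. Its derivatives are the cumulants of $ru$, so they grow at most polynomially. In particular, $|\nabla\psi|^2=2B$ and $\Delta\psi=V$. Let $\mathcal L=\Delta-z\cdot\nabla$, which satisfies $\EE[F\mathcal LG]=-\EE[\nabla F\cdot\nabla G]$. Equation (\ref{eq:radial}) with $p=0$ becomes
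\begin{equation}\label{eq:pde}
\mathcal L\psi=2\lambda-|\nabla\psi|^2=2(\lambda-B).
\end{equation}

Let $\chi$ be smooth with compact support, and put $g(t)=\int_0^\infty\chi(t+s)e^{-s}ds$, so that $g-g'=\chi$. Multiplying eq.~(\ref{eq:pde}) by $g(\psi)$ and averaging gives $-\EE[g'(\psi)B]=\EE[g(\psi)(\lambda-B)]$. Therefore
\begin{equation}\label{eq:test}
\EE[\chi(\psi)B]=\lambda\EE[\chi(\psi+\mathcal E)].
\end{equation}

The Gaussian Bochner formula, or second order Stein formula \cite[Theorem 2.1]{BZ}, states that $\EE[(\mathcal L\psi)^2]=\EE|\nabla\psi|^2+\EE\|\nabla^2\psi\|^2$ with the Frobenius norm. By eq.~(\ref{eq:pde}), $\EE[B]=\lambda$ and
\[
4\EE[(B-\lambda)^2]=2\lambda+\EE\|\nabla^2\psi\|^2.
\]
Applying $\Delta$ to eq.~(\ref{eq:pde}) gives $\mathcal LV-2V=-2\|\nabla^2\psi\|^2-2\nabla\psi\cdot\nabla V$. Its average is
\[
\EE\|\nabla^2\psi\|^2=\EE[V]+\EE[V\mathcal L\psi]=2\nu+4\lambda\nu-2\EE[VB].
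\]
The last two displays give eq.~(\ref{eq:var}).

A general $\mu$ is a weak limit of finitely supported measures on $U$. Since $\xi$ is continuous on $U$, the corresponding $Z,B,V$ converge almost surely. By eq.~(\ref{eq:dom}) and dominated convergence, eqs.~(\ref{eq:var}) and (\ref{eq:test}) pass to the limit. Equation (\ref{eq:test}) for all $\chi$ gives the equality in eq.~(\ref{eq:bias}). The inequality holds because the density of $\mathcal E$ is at most one. (Q.E.D.)

\medskip\noindent{\bf Remark.} By eq.~(\ref{eq:bias}), if $\log Z$ is nearly deterministic, then $B$ is usually close to zero. Its average is still $\lambda$, so that average comes from samples on which $B$ is very large. By eq.~(\ref{eq:law}), cross-validation strongly favors the model on exactly those samples.

\subsection{The Sum of the Real Log Canonical Thresholds}

All our examples have an unknown amplitude $\alpha\in[0,1]$ and an unknown direction $u\in U$, with
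\begin{equation}\label{eq:amp}
f(x,w)=\alpha^2/2-\alpha u(x).
\end{equation}
Under the prior they are independent, $u$ has law $\mu$, and $\alpha$ has density $2\lambda\alpha^{2\lambda-1}$. To make this analytic, write $2\lambda=l/l'$ with positive integers $l,l'$, put $\alpha=a^{l'}$, and give $a\in[0,1]$ the density $la^{l-1}$.

Since $K=\alpha^2/2$, the real log canonical threshold is $\lambda$, and no resolution of singularities is needed. With $r=\sqrt n\,\alpha$, the posterior is exactly the normalized integrand of eq.~(\ref{eq:Z}), restricted to $r\le\sqrt n$ and with $n^{-1/2}\sum_iu(X_i)$ in place of $\xi(u)$. Thus the measure in Lemma \ref{lem:known} is $\mu$, and
\[
Z=\int h(\xi(u))\mu(du),\qquad h(z)=\int_0^\infty r^{2\lambda-1}e^{rz-r^2/2}dr .
\]
The function $h$ increases from $0$ to $\infty$ and satisfies $h''=zh'+2\lambda h$. Hence $(h'\gamma)'=2\lambda h\gamma$, and its truncated mean is
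\begin{equation}\label{eq:H}
H(s)\equiv\int_{-\infty}^sh(z)\gamma(z)dz=\frac{h'(s)\gamma(s)}{2\lambda}=\int_0^\infty r^{2\lambda-1}\bar\Phi(r-s)dr .
\end{equation}

\medskip\noindent{\bf Definition.} Let $x=(\tau,y)\in\RR\times\RR^2$, and let $q$ be the standard normal density on $\RR^3$. The candidate $S(\lambda,T)$ is the regression model
\[
y=\alpha(\cos\omega\tau,\ \sin\omega\tau)+\mathcal N(0,I_2),\qquad\tau\sim\mathcal N(0,1),
\]
with the above prior for $\alpha$ and the uniform prior for $\omega\in[0,T]$.

\medskip
This has the form (\ref{eq:amp}) with $u_\omega(x)=y_1\cos\omega\tau+y_2\sin\omega\tau$. The Assumptions hold, because $|u_\omega|\le2|y|e^{|\tau|}$ for $|\mathrm{Im}\,\omega|\le1$, and $p(x|w)\le q(x)e^{|y|}$. The process $z(\omega)=\xi(u_\omega)$ is stationary with covariance $e^{-(\omega-\omega')^2/2}$.

\begin{Lemma}\label{lem:sin}
Fix $\lambda$. The limiting error $B$ of $S(\lambda,T)$ tends to zero in probability as $T\to\infty$, although $\EE[B]=\lambda$ for every $T$.
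\end{Lemma}
\noindent(Proof) Put $s=\sqrt{2\log T}$. We show that $Z/H(s)\to1$ in probability by the truncated second moment method, as for the random energy model \cite{Derrida,BBM}. From the definitions, $H(s)\sim s^{2\lambda}/(2\lambda)$ and $h(s)=O(s^{2\lambda}e^{s^2/2})$ as $s\to\infty$.

Fix $0<\epsilon<1$. Split $Z=T^{-1}\int_0^Th(z(\omega))d\omega$ as $Z_1+Z_2+Z_3$, according as $z(\omega)$ is at most $(1-\epsilon)s$, between $(1-\epsilon)s$ and $(1+\epsilon)s$, or larger. By Rice's formula for the mean number of upcrossings,
\[
\PP(Z_3\ne0)\le\bar\Phi((1+\epsilon)s)+\frac T{2\pi}e^{-(1+\epsilon)^2s^2/2}\to0 .
\]
The other two parts satisfy
\[
\frac{\EE[Z_1]}{H(s)}\to(1-\epsilon)^{2\lambda},\qquad
\frac{\EE[Z_2]}{H(s)}\to(1+\epsilon)^{2\lambda}-(1-\epsilon)^{2\lambda}.
\]
If $z,z'$ are jointly standard normal with correlation $\varrho\ge0$, the Hermite expansion gives $\mathrm{Cov}(g(z),g(z'))\le\varrho\,\EE[g(z)^2]$. The covariance function of $z(\omega)$ has integral $\sqrt{2\pi}$, so
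\[
\mathrm{Var}(Z_1)\le\frac{\sqrt{2\pi}}T\,h((1-\epsilon)s)H(s)=O\bigl(s^{4\lambda}T^{(1-\epsilon)^2-1}\bigr)\to0 .
\]
Apply Chebyshev's inequality to $Z_1$ and Markov's inequality to $Z_2$, and let $\epsilon\to0$. This gives $Z/H(s)\to1$ in probability.

By eq.~(\ref{eq:bias}), for all $t,\eta>0$,
\[
\PP(B>t)\le\PP(|\log Z-\log H(s)|>\eta)+2\eta\lambda/t .
\]
Let $T\to\infty$ and then $\eta\to0$. (Q.E.D.)

\begin{Theorem}\label{thm:sum}
Let $\lambda_1,\dots,\lambda_k$ be positive rational numbers and let $\epsilon>0$. There exist $T_1<\dots<T_k$ such that selection among $S(\lambda_1,T_1),\dots,S(\lambda_k,T_k)$ gives
\[
R^-\ge\lambda_1+\dots+\lambda_k-\epsilon .
\]
Hence, over all families with these real log canonical thresholds, the suprema of $R^-$ and $R^+$ are both equal to $\lambda_1+\dots+\lambda_k$.
\end{Theorem}
\noindent(Proof) Put $D_j=(B_j-2\lambda_j)_+$. By Lemma \ref{lem:sin}, as $T_j\to\infty$ we have $D_j\to0$ in probability and
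\[
\EE[D_j]=\lambda_j-\EE[\min(B_j,2\lambda_j)]\to\lambda_j .
\]
Fix $T_1,\dots,T_{j-1}$ and put $G=\max_{i<j}D_i$, with $G=0$ if $j=1$. Since $G$ is integrable, $\EE[\min(G,D_j)]\to0$ by dominated convergence. Therefore
\[
\EE[\max(G,D_j)]=\EE[G]+\EE[D_j]-\EE[\min(G,D_j)]\to\EE[G]+\lambda_j .
\]
Choose $T_1,\dots,T_k$ in turn, losing at most $\epsilon/k$ at each step, and apply Lemma \ref{lem:sel} (1) and (2). (Q.E.D.)

\begin{Corollary}
(1) There is no finite bound on $R^-$ in terms of $\lmin$, $k$, and the dimensions of the candidates.\\
(2) Consider the sinusoid model with uniform priors on $[0,1]\times[0,T]$. Every fixed hyperparameter $T$ gives $n\EE[B_g(n)]\to1/2$. Optimizing $T$ over $k$ suitable values gives $R^-\ge k/2-\epsilon$.
\end{Corollary}
\noindent(Proof) For (1), take $k=2$, $\lambda_1=1/2$ and $\lambda_2\to\infty$. For (2), take every $\lambda_j=1/2$. (Q.E.D.)

\medskip\noindent{\bf Remark.} Theorem \ref{thm:sum} also holds for any rule whose choice is within $A/n$ of the minimum of the criterion, with $A$ fixed: replace $2\lambda_j$ by $2\lambda_j+A$ in $D_j$. Also, if $\lambda_1$ is the unique smallest threshold, then the $T_j$ can be taken so large that the best candidate is selected with asymptotic probability at least $1-\epsilon$. A high rate of correct selection therefore does not limit $R^-$.

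\subsection{The Singular Fluctuation as the Price of Selection}

For $t\ge2\lambda$ and $\lambda,\nu\ge1/2$, Markov's inequality and eq.~(\ref{eq:var}) bound $\PP(B\ge t)$ by a constant times $(\lambda/t)\min\{1,\nu/t\}$. We now show that this is sharp.

\begin{Lemma}\label{lem:tail}
Let $\lambda\ge1/2$ be rational, $t\ge\lambda$, and $2\le v\le\infty$. There is a candidate with real log canonical threshold $\lambda$ and singular fluctuation $\nu\le v$ such that
\[
\PP(B\ge t)\ge c_0\,\frac\lambda t\min\Bigl\{1,\frac vt\Bigr\},\qquad c_0=10^{-6}.
\]
\end{Lemma}
\noindent(Proof) {\it The model.} Put $s=\sqrt{18t}\ge3$ and $M=\lfloor\lambda/(4s\gamma(s))\rfloor$. Since $s\gamma(s)<1/8$, we have $M\ge1$ and
\begin{equation}\label{eq:M}
\lambda/8\le Ms\gamma(s)\le\lambda/4 .
\end{equation}
Let $q$ be standard normal on $\RR^{M+1}$. The model shifts one unknown coordinate $m\in\{0,\dots,M\}$ by $\alpha$. The prior weights of $m$ are proportional to $A,1,\dots,1$, where $A>0$ is chosen below. This has the form (\ref{eq:amp}) with $u_m(x)=x_m$. It satisfies the Assumptions with $w=2m+a$ and $W=\bigcup_m[2m,2m+1]$. Up to a constant factor,
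\[
Z=Ah(z_0)+\sum_{m=1}^Mh(z_m),\qquad B=\tfrac12|\nabla\log Z|^2,
\]
where $z_0,\dots,z_M$ are independent standard normal variables.

{\it Estimates for $h$.} Put $h_1=h'/h$ and $h_2=h''/h=zh_1+2\lambda$. These are the first two moments of $r$ in an exponential family, so both are increasing and $h_1^2\le h_2$. The function $h\gamma$ is the convolution of $\gamma$ with $r^{2\lambda-1}1\{r>0\}$. Since $\lambda\ge1/2$, it is nondecreasing and log-concave. Thus $h_1(z)\ge z$ and $h_1'\le1$. For $z\ge s$ we have $z^2\ge18\lambda$ and $h_1\le z+2\lambda/h_1\le2z$. With eq.~(\ref{eq:H}), this gives
\begin{equation}\label{eq:est}
h_2(z)\le3z^2,\qquad H(z)\le h(z)\,z\gamma(z)/\lambda\qquad(z\ge s).
\end{equation}
We also use $\gamma(z)/(2z)\le\bar\Phi(z)\le\gamma(z)/z$ for $z\ge1$.

{\it Choice of $A$.} Define $\sigma=\sigma(z_0)\ge s$ by $h(\sigma)=\max\{h(s),Ah(z_0)\}$, and put $\rho=M\,\EE[\bar\Phi(\sigma)]$. This is continuous in $A$. It tends to $0$ as $A\to\infty$, and to $M\bar\Phi(s)\ge\lambda/(288t)$ as $A\to0$. Choose $A$ such that
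\begin{equation}\label{eq:rho}
\rho=2c_0(\lambda/t)\min\{1,v/t\}.
\end{equation}

{\it The tail of $B$.} For $1\le m\le M$, let $E_m$ be the event that $z_m>\sigma$ and $\sum_{i\ne0,m}h(z_i)\le h(s)$. These events are disjoint. The second condition is independent of the first. By eqs.~(\ref{eq:M}) and (\ref{eq:est}), it fails with probability at most
\[
M\bar\Phi(s)+\frac{MH(s)}{h(s)}\le\frac\lambda{4s^2}+\frac14\le\frac12 .
\]
On $E_m$ we have $Z\le3h(z_m)$, so $B\ge h_1(z_m)^2/18\ge t$. Hence $\PP(B\ge t)\ge\rho/2$, which is the required bound.

{\it The singular fluctuation.} We have $2\nu=\EE\av{r^2}-2\lambda$ and
\[
\av{r^2}\le h_2(z_0)+J,\qquad J=\sum_{m=1}^M\frac{h(z_m)}Z\,h_2(z_m).
\]
Since $\EE[h_2(z_0)]=2\lambda+\EE[h_1'(z_0)]\le2\lambda+1$, it follows that $2\nu\le1+\EE[J]$.

Put $Z'=\sum_{m\ge1}h(z_m)1\{z_m\le\sigma\}$. If $\sigma>s$, then $Z\ge h(\sigma)$, and eq.~(\ref{eq:est}) gives $\EE[Z'/Z\,|\,z_0]\le M\sigma\gamma(\sigma)/\lambda$. If $\sigma=s$, then $Z'/Z\le1\le8M\sigma\gamma(\sigma)/\lambda$ by eq.~(\ref{eq:M}). Separating the terms of $J$ with $z_m\le\sigma$ from the others, we obtain
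\[
\EE[J\,|\,z_0]\le3\sigma^2\cdot\frac{8M\sigma\gamma(\sigma)}\lambda+3M\int_\sigma^\infty z^2\gamma(z)dz\le\frac{25M\sigma^3\gamma(\sigma)}\lambda ,
\]
because the integral is at most $2\sigma\gamma(\sigma)$. If $\sigma\le2s$, the right side is at most $800s^4M\bar\Phi(\sigma)/\lambda$. If $\sigma>2s$, it is at most its value at $2s$, which is at most $50s^2e^{-3s^2/2}\le1$. Therefore, by eq.~(\ref{eq:rho}),
\[
\nu\le1+400(18t)^2\rho/\lambda\le1+0.26\,v\le v .
\]
(Q.E.D.)

\medskip\noindent{\bf Definition.} Given rational numbers $\lambda_j\ge1/2$ and bounds $2\le v_j\le\infty$, let $t^*$ be the positive solution of
\begin{equation}\label{eq:tstar}
t=\sum_{j=1}^k\lambda_j\min\Bigl\{1,\frac{v_j}{\max(t,\lambda_j)}\Bigr\}.
\end{equation}
It exists and is unique, because the right side is positive, continuous and nonincreasing in $t$. A family of $k$ candidates is {\it allowed} if its real log canonical thresholds are $\lambda_j$ and its singular fluctuations satisfy $\nu_j\le v_j$.

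\begin{Theorem}\label{thm:nu}
The worst-case error over allowed families is of exact order $\lmin+t^*$. More precisely, the following hold with $c=c_0/18$.\\
(1) Every allowed family satisfies $R^+\le9\lmin+22t^*$.\\
(2) Some allowed family satisfies $R^-\ge\max\{\lmin,\,ct^*\}$.\\
(3) For each $t\ge\max_j\lambda_j$, some allowed family satisfies
\[
\liminf_{n\to\infty}\PP\bigl(nB_{g,\jh}(n)>t\bigr)\ge1-\exp\Bigl(-c\sum_{j=1}^k\frac{\lambda_j}t\min\Bigl\{1,\frac{v_j}t\Bigr\}\Bigr).
\]
\end{Theorem}
\noindent(Proof) Put $t_j=\max(t^*,\lambda_j)$ and $\kappa_j=\lambda_j\min\{1,v_j/t_j\}$, so that $\sum_j\kappa_j=t^*$.

(1) We pass from a variance bound to an oracle inequality, as in \cite{BZ}. By eq.~(\ref{eq:var}), $\EE[(B_j-\lambda_j)^2]\le\frac94\lambda_jv_j$. On the event $E_j=\{B_j\ge\max(t^*,3\lambda_j/2)\}$ we have $B_j\le B_j^2/t_j\le9(B_j-\lambda_j)^2/t_j$. Together with $\EE[B_j]=\lambda_j$, this gives $\EE[B_j;E_j]\le21\kappa_j$. By Lemma \ref{lem:sel} (3),
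\[
R^+\le9\lmin+t^*+\sum_j\EE[B_j;E_j]\le9\lmin+22t^* .
\]

(2) Take the candidates of Lemma \ref{lem:tail} for $(\lambda_j,3t_j,v_j)$, and let them act on disjoint blocks of coordinates of one standard normal vector. Then the $B_j$ are independent, and
\[
\PP(B_j-2\lambda_j\ge t_j)\ge\PP(B_j\ge3t_j)\ge P_j\equiv\frac{c_0\kappa_j}{9t_j}.
\]
Thus $D$ stochastically dominates $\max_jt_jI_j$, where the $I_j$ are independent Bernoulli variables with means $P_j$. Since $\sum_jP_j\le c_0/9\le1/2$,
\[
\EE[D]\ge\sum_jt_jP_j\prod_{i\ne j}(1-P_i)\ge\frac{c_0t^*}{18}.
\]
Now apply Lemma \ref{lem:sel} (1) and (2).

(3) Use the same construction for $(\lambda_j,4t,v_j)$. The events $\{B_j\ge4t\}$ are independent, and each implies $D>t$. Their probabilities are at least $(c_0/16)(\lambda_j/t)\min\{1,v_j/t\}$. Apply Lemma \ref{lem:sel} (2). (Q.E.D.)

\begin{Corollary}\label{cor:nu}
Up to absolute constants, the worst-case error over allowed families is\\
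(1) $\lambda_1+\min\{\lambda_2,v_2\}$, if $k=2$ and $\lambda_1\le\lambda_2$;\\
(2) $\lambda+\min\{k\lambda,\sqrt{k\lambda v}\}$, if all $\lambda_j=\lambda$ and all $v_j=v$.
\end{Corollary}
\noindent(Proof) In (1), eq.~(\ref{eq:tstar}) gives $\min\{\lambda_2,v_2\}\le t^*\le\lambda_1+\min\{\lambda_2,v_2\}$. In (2), $t^*=\min\{k\lambda,\sqrt{k\lambda v}\}$ if $kv\ge\lambda$. Otherwise both quantities are less than $\lambda$. (Q.E.D.)

\subsection{Stacking}

Stacking \cite{Yao} predicts with $\sum_j\hat\pi_jp_j^*$, where $\hat\pi$ minimizes
\[
C(\pi)=\sum_{i=1}^n\log\frac{q(X_i)}{\sum_j\pi_jp_j^{(i)}(X_i)}
\]
over probability vectors $\pi$. The minimizer does not depend on $q$. Let $b(\pi)$ be $n$ times the generalization error of $\sum_j\pi_jp_j^*$. By convexity, $\limsup_n\EE[b(\hat\pi)]\le\sum_j\lambda_j$.

\begin{Theorem}\label{thm:stack}
Let $\lambda_1,\dots,\lambda_k$ be positive rational numbers and let $\epsilon>0$. There exist $T_1<\dots<T_k$ such that stacking the candidates $S(\lambda_j,T_j)$ gives
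\[
\liminf_{n\to\infty}\EE[b(\hat\pi)]\ge\lambda_1+\dots+\lambda_k-\epsilon .
\]
\end{Theorem}
\noindent(Proof) First fix the $T_j$. For candidate $j$, put $\delta_j=\EE_w[\sqrt n\,\alpha u_\omega]\in\mathcal H$, and put $\delta_\pi=\sum_j\pi_j\delta_j$. The explicit posterior gives $\EE_w[n\alpha^2]=O_p(1)$, so $|\delta_j(x)|\le O_p(1)|y|$. Since $|f|\le\alpha(1+|y|)$ and $\alpha\le1$, uniformly in $x$,
\[
\EE_w[e^{\mp f(x,w)}]=1\pm\frac{\delta_j(x)}{\sqrt n}+O_p\Bigl(\frac1n\Bigr)e^{2|y|},
\]
and the left side lies between $e^{-1-|y|}$ and $e^{1+|y|}$. We have $p_j^*/q=\EE_w[e^{-f}]$ and $p_j^{(i)}(X_i)/q(X_i)=1/\EE_w[e^{f(X_i,w)}]$. Hence both ratios have the form $1+\delta_j(x)/\sqrt n+O_p(1/n)e^{5|y|}$, with $x=X_i$ in the second.

Now use $|\log(1+g)-g+g^2/2|\le|g|^3/\min(1,1+g)$. All exponential moments of $|y|$ are finite, and $\EE_X[p_j^*/q-1]=0$. Also, $n^{-1}\sum_iu_\omega(X_i)u_{\omega'}(X_i)$ converges to its mean uniformly on $[0,T_k]^2$. It follows that, uniformly in $\pi$,
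\[
b(\pi)=\tfrac12\|\delta_\pi\|^2+o_p(1),\qquad
C(\pi)=\sum_j\pi_j\ell_j+\tfrac12\|\delta_\pi\|^2+o_p(1),
\]
where the random coefficients $\ell_j$ do not depend on $\pi$. Put $s_j=\|\delta_j\|/\sqrt2$. Lemma \ref{lem:known} (2), applied at the vertices of the simplex, gives $\ell_j=2\lambda_j-2s_j^2+o_p(1)$.

Put $\bar s_j=\max_{i\ne j}s_i$, an empty maximum being zero, and suppose that $s_j\ge\bar s_j$. Comparing $\hat\pi$ with the $j$th vertex gives
\[
-2\hat\pi_js_j^2-2\bar s_j^2+\hat\pi_j^2s_j^2-2s_j\bar s_j\le2\lambda_j-s_j^2+o_p(1),
\]
so that $(1-\hat\pi_j)^2s_j^2\le2\lambda_j+4s_j\bar s_j+o_p(1)$. Moreover, $\|\delta_{\hat\pi}\|/\sqrt2\ge\hat\pi_js_j-\bar s_j$. Hence
\[
b(\hat\pi)\ge\sum_jF_j-o_p(1),\qquad F_j=\Bigl(s_j-\bar s_j-\sqrt{2\lambda_j+4s_j\bar s_j}\Bigr)_+^2 ,
\]
because $F_j=0$ unless $s_j>\bar s_j$. By Fatou's lemma, $\liminf_n\EE[b(\hat\pi)]\ge\sum_j\EE[F_j]$, where from now on $s_j=\sqrt{B_j}$.

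Let $T_k,T_{k-1},\dots,T_1$ tend to infinity in this order. It suffices to show that the iterated limit of $\EE[F_j]$ is $\lambda_j$. Since $F_j\le B_j$, Lemma \ref{lem:sin} and dominated convergence replace $s_i$ by zero for every $i>j$. After that, $\bar s_j$ is a fixed element of $L^2$ as $T_j\to\infty$, and
\[
0\le B_j-F_j\le2s_j\bigl(\bar s_j+\sqrt{2\lambda_j}\bigr)+4s_j^{3/2}\bar s_j^{1/2}.
\]
The variables $s_j$ and $s_j^{3/2}$ tend to zero in probability and are bounded in $L^2$ and $L^{4/3}$, respectively. They therefore tend to zero weakly in these spaces, and the average of the right side tends to zero. Thus $\EE[F_j]\to\lambda_j$. (Q.E.D.)

\section{Discussion}

\subsection{Regular and Singular Candidates}

Suppose that every candidate is regular, with an interior true parameter at which the prior is positive. Then $\lambda_j=\nu_j=d_j/2$, and $2B_j$ is a $\chi^2$ variable with $d_j$ degrees of freedom. Hence
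\[
\EE[e^{B_j/20};B_j\ge3\lambda_j/2]\le e^{-0.3\lambda_j}\EE[e^{B_j/4}]=e^{-0.3\lambda_j}(4/3)^{\lambda_j}\le1 .
\]
Lemma \ref{lem:sel} (3) and Jensen's inequality give a bound of the classical type,
\[
R^+\le9\lmin+20\log(k+1).
\]
In particular, a single oversized regular candidate does bounded harm, however large it is.

Both conclusions fail for singular candidates, even when $\nu_j\le\lambda_j$ as in a regular model. Take $v_j=\lambda_j\ge2$ in Corollary \ref{cor:nu}. One oversized candidate can then cost a fixed fraction of its own error, and $k$ equally good candidates can cost order $\lambda\sqrt k$. The latter effect is not confined to rare samples. By Theorem \ref{thm:nu} (3), for $k\ge\epsilon^{-2}$ the scaled error can exceed $\epsilon\lambda\sqrt k$ with asymptotic probability at least $1-e^{-c/\epsilon^2}$.

\subsection{Comparison with the Marginal Likelihood}

Give the candidates fixed positive prior weights and form the Bayes mixture. Its zeta function is the weighted sum of their zeta functions, so its real log canonical threshold is $\lmin$. Weighting by the marginal likelihood therefore attains the oracle value in all our examples. This comparison concerns only the present setting, in which every candidate contains the true distribution.

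\subsection{Scope of the Results}

It is well known that maximum likelihood overfits when a frequency or a location is unidentifiable at amplitude zero \cite{Davies,Hagiwara}. Bayes prediction avoids this on average, since its leading error $\lambda/n$ does not depend on the range $T$. Lemma \ref{lem:sin} shows that the range still changes the distribution of the error, which is what selection responds to.

As in \cite{CV}, the candidates are fixed and $n\to\infty$. We have not estimated the sample size at which the limits become accurate. The examples contain many nearly orthogonal directions; in Lemma \ref{lem:tail} their number is exponential in $t$. The constants in Theorem \ref{thm:nu} have not been optimized, and that theorem does not cover $\lambda_j<1/2$ or $v_j<2$.

\section{Conclusion}

In singular models, the unbiasedness of Bayes cross-validation and WAIC cannot be strengthened to a classical oracle inequality. Given only the real log canonical thresholds, the optimal bound on the error after selection or stacking is their sum divided by $n$. Given also bounds on the singular fluctuations, the optimal bound for selection is of order $(\lmin+t^*)/n$. Thus $\lambda$ determines the error of a model used alone, and $\lambda$ and $\nu$ together determine the worst-case cost of including it among the candidates.

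\end{document}
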